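# The Price of Personalization in Online Federated Multi-Kernel Learning with a Limited Uplink

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized online federated multi-kernel learning, $K$ clients share $N$ kernel models, and each client predicts its $T$ samples with its own mixture of them. If the shared models are given, choosing the mixture costs a client regret $O(\sqrt{T\ln N})$. We determine the cost when the models must also be learned through a narrow uplink. Let $B$ bound their RKHS norms, let $K=B^{4\gamma}$ with $\gamma$ not an integer, and let $N$, $T$ and the number of bits per client be $B^{o(1)}$. The minimax regret per client, against the best models and mixtures in hindsight, is

$$\Theta\big(\min\{T,\ \sqrt T\,N^{1/(2\lfloor\gamma\rfloor)}\}\big).$$

The price of personalization is therefore polynomial in $N$, with an exponent that falls in steps as the population grows. The lower bound is unconditional and covers all interactive protocols. A polynomial-time algorithm attains it while each client sends at most one bit in total. For larger budgets of $\beta$ bits, the number of clients needed to reach the $r$-th step lies between $(B^2/\beta)^{2r}$ and $B^2(B^2/\beta)^{2r}$, up to factors $B^{o(1)}$.

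## 1 Introduction

Kernel methods learn non-linear functions with guarantees that depend on a norm bound $B$ and not on the input dimension. In the worst case a learner needs about $B^2$ samples before it predicts well. Clients with far fewer samples must collaborate, and federated learning lets them do so through a server. Ghari and Shen [1] proposed a personalized online version of this task, in which clients share one model per kernel and keep their own combination weights. Two requirements meet in this problem.

**Limited uplink:** A client can send the server only a small part of what it observes.

**Heterogeneous clients:** Different clients need different models, and nobody knows in advance which clients belong together.

Existing guarantees treat these requirements separately. The algorithms in [2, 3] save communication but compete with one function common to all clients. The POF-MKL algorithm of [1] adds a personal regret bound of $O(\sqrt{T\ln N})$ that does not depend on the bandwidth. That bound, however, compares a client with the models the server happened to produce, and these may all be poor for it. The objective motivating personalization is to compete with the best shared models and personal weights chosen jointly. With pooled data, a logarithmic price in $N$ is attainable for such a benchmark [5]. We ask what the price is when data cannot be pooled.

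The answer for a narrow uplink is shown below. Every rate is capped at $T$, and $\ll$ means smaller by a fixed power of $B$.

| Number of clients | Minimax regret per client |
|---|---|
| $K\ll B^4$ | $T$ |
| $B^4\ll K\ll B^8$ | $\sqrt T\,N^{1/2}$ |
| $B^8\ll K\ll B^{12}$ | $\sqrt T\,N^{1/4}$ |
| $B^{4r}\ll K\ll B^{4r+4}$ | $\sqrt T\,N^{1/(2r)}$ |

The contributions are the following.

**c1.** We prove a lower bound for every uplink budget. It holds for Gaussian kernels, arbitrary interaction and unlimited computation (Theorem 1).

**c2.** We give a polynomial-time algorithm that uses at most one bit per client and matches the lower bound, both in regret and in the location of every step (Theorem 2 and Corollary 4).

**c3.** For larger budgets we locate every step up to a factor of about $B^2$ in the number of clients, even for adversarial streams (Theorem 3).

## 2 Problem Statement and Preliminaries

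There are $K$ clients, and client $k$ receives a stream $(x_{k,t},y_{k,t})_{t=1}^T$. It sees $x_{k,t}$, predicts $\hat y_{k,t}\in[-1,1]$, and then sees $y_{k,t}$ and incurs the loss $\mathcal L(\hat y_{k,t},y_{k,t})$. A schedule fixed in advance determines how the streams are interleaved.

Between predictions, the server may broadcast anything and may request bits from any clients, in any number of exchanges. A bit can depend on everything its sender has seen so far. Shared and private randomness are free. In a *$\beta$-bit protocol*, each client sends at most $\beta$ bits in total.

The dictionary consists of kernels $\kappa_1,\dots,\kappa_N$ with reproducing kernel Hilbert spaces (RKHSs) $\mathbb H_1,\dots,\mathbb H_N$. Fix $B\ge1$. Call $(f_1,\dots,f_N)$ *feasible* if $\|f_i\|_{\mathbb H_i}\le B$ and $|f_i(x_{k,t})|\le1$ for all $i,k,t$. With $\Delta_N$ the probability simplex, the regret per client is

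$$\mathcal R=\frac1K\,\mathbb E\Big[\sum_{k,t}\mathcal L(\hat y_{k,t},y_{k,t})-\min_{f\text{ feasible}}\sum_{k=1}^K\min_{w_k\in\Delta_N}\sum_{t=1}^T\mathcal L\Big(\sum_{i=1}^Nw_{ik}f_i(x_{k,t}),y_{k,t}\Big)\Big].\tag{1}$$

Throughout, $c,C$ are positive absolute constants, and $c_r,C_r$ depend only on an integer $r$. Their values may change from line to line.

The algorithms use random Fourier features [20] followed by a random projection [21], a reduction also used in [22]. For each kernel, draw $D_0=\lceil27NKT^3B^2\rceil$ frequencies $\rho_j$ from its spectral measure and form the unit vector $D_0^{-1/2}(\sin\rho_j^\top x,\cos\rho_j^\top x)_{j\le D_0}$. Let $\phi(x)$ be the concatenation of these $N$ vectors. Let $\Pi$ have independent uniform $\pm d^{-1/2}$ entries and

$$d=\lceil C(NTB)^2\ln(2NTK)\rceil\tag{2}$$

rows. The feature vector $z(x)\in\mathbb R^d$ is the projection of $2B\sqrt{3NT}\,\Pi\phi(x)$ onto the ball of radius $\sqrt d$. Lemma 7 shows that, on the data, each feasible $f_i$ is close to $\theta_i^\top z(\cdot)$ for some $\|\theta_i\|\le1$.

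## 3 Personalized Multi-Kernel Learning by Moment Balancing

The algorithm neither clusters the clients nor estimates the $N$ models. Consider the correlation between a bounded model and a client's loss gradients. Suppose that, for every such model, the $2r$-th moment of this correlation across clients is $O(T^r)$. Then the best of any $N$ models gains only $O(\sqrt TN^{1/(2r)})$ on an average client. The server learns a prediction rule that keeps all these moments small.

### 3.1 Algorithm

Fix $r\ge1$ and put $\varepsilon=T^{-r}$. We describe one client and omit its index. Let $z_t=z(x_t)$. Regard $\mathcal L(\cdot,y_t)$ as a convex function on $[-1,1]$, and let $g_t$ be its subgradient of least absolute value at $\hat y_t$. Define $\omega_t=(1+1/T)^{-t}\in[1/e,1]$ and

$$G_t=\frac1T\sum_{s\le t}g_sz_s,\qquad V=\frac1T\sum_{t}g_t\hat y_t,\qquad U(\theta)=\frac1T\sum_t\omega_tg_t\,(\theta^\top G_{t-1})^{2r-1}\,\theta^\top z_t.\tag{3}$$

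Lemma 8 shows that it suffices to make the client averages of $V$ and $U(\theta)$ at most $O(\varepsilon)$.

Given $\lambda\ge0$ and a number $h_t$ available before the label, the *balancing rule* predicts $-h_t/\lambda$, clipped to $[-1,1]$. If $\lambda=0$, it predicts $-\operatorname{sign}h_t$. Since $g_t\ge0$ when $\hat y_t=1$ and $g_t\le0$ when $\hat y_t=-1$, every label gives

$$g_t(\lambda\hat y_t+h_t)\le0.\tag{4}$$

Let $a_t=G_{t-1}^{\otimes r}$, $b_t=G_{t-1}^{\otimes(r-1)}\otimes z_t$ and $D=d^r+1$. A client's stream and predictions define two block-diagonal $D\times D$ matrices,

$$S=1\oplus\Big(\frac1T\sum_tz_tz_t^\top\Big)^{\otimes r},\qquad Y=V\oplus\frac1{2T}\sum_t\omega_tg_t\,(a_tb_t^\top+b_ta_t^\top).\tag{5}$$

The extra coordinate has index $0$, and tensors are extended by zero there. Thus $Y_{00}=V$ and $(\theta^{\otimes r})^\top Y\theta^{\otimes r}=U(\theta)$.

For $\widehat W\succeq0$, the *policy* $\pi(\widehat W)$ uses the balancing rule with $\lambda=\widehat W_{00}$ and $h_t=\omega_ta_t^\top\widehat Wb_t$. By (4), on every stream,

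$$\operatorname{tr}(\widehat WY)\le0.\tag{6}$$

The server selects $\widehat W$ by matrix multiplicative weights, after whitening by $I+\mathbb ES$. It has too few bits to estimate either $\mathbb ES$ or $\mathbb EY$ accurately. Instead, Algorithm 1 draws approximately Gaussian vectors whose covariance is the required weight matrix.

---

**Algorithm 1** One-bit sampler, with input $\tau\ge0$ and a client rule defining $Y$

Set $P=\lceil(1+\tau^2)/\varepsilon\rceil$, $\delta=\varepsilon/(20P)$, $\alpha=c\delta^2/(D^2\ln D)$ and $n_0=\lceil\alpha^{-1}\ln(4D/\delta)\rceil$.

**Query**$(w,v)$:

1. Let $\varrho=\|w\|+\|v\|$, and return $0$ if $\varrho=0$. Let $\mathcal G=\{\pm2^j\varrho:0\le j\le\lceil2\log_2D\rceil\}$.
2. Send a fresh client $w$, $v$, a uniform $\xi\in\{\pm1\}^D$ and a uniform $\mu\in\mathcal G$.
3. The client rounds $\xi^\top(Sw-Yv)$ without bias to one of its two neighbors in $\mathcal G\cup\{0\}$. It sends one bit, saying whether the result equals $\mu$.
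4. Return $|\mathcal G|\mu\xi$ if it does, and $0$ otherwise.

**Solve**$(v,\chi)$: Start at $w_0=0$ and return $w_{n_0}$, where, with independent $\eta_n\sim\mathcal N(0,I)$,

$$w_{n+1}=w_n-\alpha\big(w_n+\mathrm{Query}(w_n,v)\big)+\chi\sqrt{2\alpha}\,\eta_n.$$

**Output** $v_P$, where $v_0=\mathrm{Solve}(0,1)$ and $v_l=v_{l-1}+\frac{\tau}{2P}\mathrm{Solve}(v_{l-1},0)$.

---

**Algorithm 2** Moment-balancing multi-kernel learning (MB-MKL)

1. Broadcast the feature map and set $J=\lceil\varepsilon^{-2}\ln D\rceil$.
2. For $j=1,\dots,J$:
   - Run Algorithm 1 independently $\varepsilon^{-2}$ times with $\tau=\varepsilon(j-1)$. Each queried client forms $Y$ using a uniformly random policy among $\pi_1,\dots,\pi_{j-1}$. For $j=1$ it uses $Y=0$.
   - Let $\widehat W_j$ be the average of $\tilde u\tilde u^\top$ over the outputs $\tilde u$, and set $\pi_j=\pi(\widehat W_j)$.
3. Every remaining client runs a uniformly random policy among $\pi_1,\dots,\pi_J$ and sends nothing.

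---

**Complexity.** The number of queried clients is

$$K_0\le CD^2(\varepsilon^{-1}\ln D)^C,\tag{7}$$

and each sends one bit. A queried client keeps its own $T$ feature vectors until it answers. Given samples from the spectral measures, the number of arithmetic operations is polynomial in $K$, $T$, $N$, $D$ and the input dimension. Under the condition of Theorem 2, $D^2\le K$.

### 3.2 Regret Analysis

We use the following assumptions.

**(as1)** For each $y$, the loss $\mathcal L(\cdot,y)$ is convex and $1$-Lipschitz on $[-1,1]$.

**(as2)** The kernels are continuous and shift-invariant, with $\kappa_i(0)=1$.

**(as3)** The $K$ streams are independent draws from an unknown distribution on sequences of $T$ samples, called the *population*.

Assumption (as3) places no restriction on the samples within a stream, and different clients may follow very different laws. For $r=0$ we read $N^{1/(2r)}$ as $\infty$.

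The first theorem limits what any protocol can achieve. It is proved in Appendix A.

**Theorem 1.** *Let $r\ge0$, $N\ge2$ and $\beta\ge1$. Consider the absolute loss and any $N$ Gaussian kernels with bandwidths in $[1/2,2]$, on the unit ball of a Euclidean space of dimension at least $B^2$. Suppose that*

$$K\le\frac{c_r}{T}\Big(\frac{B^2}{T\beta}\Big)^{2r+2}.\tag{8}$$

*Then for every schedule and every $\beta$-bit protocol, there is a population for which*

$$\mathcal R\ge c_r\min\{T,\sqrt T\,N^{1/(2r)}\}.$$

*In this population, each client draws its samples i.i.d. from a distribution of its own.*

In particular, let $N$ and $T$ be $B^{o(1)}$, with $T\ge N\to\infty$, and let $\beta\le B^{2-\Omega(1)}$. Then no number of clients polynomial in $B$ permits regret $\sqrt T\,\mathrm{polylog}\,N$.

The next theorem concerns MB-MKL and is proved in Appendix B.

**Theorem 2.** *Let $r\ge1$, assume (as1)–(as3), and let the clients be served one after another. If*

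$$K\ge C_r\,B^{4r}\,\big(NT\ln(3K)\big)^{C_r},$$

*then MB-MKL is a $1$-bit protocol with $\mathcal R\le C_r\sqrt T\,N^{1/(2r)}$.*

The third theorem uses a larger budget and drops (as3). Its protocol, given in Appendix C, takes exponential time.

**Theorem 3.** *Let $r\ge1$ and $\beta\ge(2r+2)T$, and assume (as1)–(as2). If*

$$K\ge C_r\,B^2\Big(1+\frac{B^2}{\beta}\Big)^{2r}\big(NT\ln(3K)\big)^{C_r},$$

*then some $\beta$-bit protocol has $\mathcal R\le C_r\sqrt T\,N^{1/(2r)}$ for all streams fixed in advance and every schedule that processes one sample at a time.*

Let $\mathcal R^*$ be the minimax regret of $\beta$-bit protocols under (as1)–(as3), for the worst loss and dictionary, with clients served one after another.

**Corollary 4.** *Fix a non-integer $\gamma>0$. Let $B\to\infty$ and $K=B^{4\gamma+o(1)}$, and let $N\ge2$, $T\ge1$ and $\beta\ge1$ be $B^{o(1)}$. Then*

$$\mathcal R^*=\Theta_\gamma\big(\min\{T,\sqrt T\,N^{1/(2\lfloor\gamma\rfloor)}\}\big).$$

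Indeed, $r=\lfloor\gamma\rfloor$ eventually satisfies (8) and, if $r\ge1$, the condition of Theorem 2. The bound $\mathcal R\le2T$ always holds.

Thus one bit per client is as good as $B^{o(1)}$ bits. For larger budgets $\beta\le B^2$, suppose that $N$ and $T/N$ are large. Theorem 1 with $r-1$ in place of $r$, together with Theorem 3, places the $r$-th step between $(B^2/\beta)^{2r}$ and $B^2(B^2/\beta)^{2r}$ clients, up to factors polynomial in $N$, $T$ and $\ln K$. At $\beta=B^2$, every fixed $r$ is reached with $B^{2+o(1)}$ clients when $N,T=B^{o(1)}$. The staircase is therefore caused by the uplink constraint.

**Comparison with online federated learning [1–4].** The personal bound in [1] is measured against the server's current models, so it does not conflict with Theorem 1. The bounds against fixed functions in [1–3] use one function for all clients. They are at least of order $B\sqrt T$ per client, which is vacuous for $T<B^2$.

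These works let all clients predict simultaneously. In that setting collaboration cannot improve worst-case regret on arbitrary streams [3, 4], which is why our upper bounds use other schedules. Corollary 4 does extend to simultaneous clients with stationary streams, provided repeated exchanges are allowed between rounds. Split time into blocks of doubling length. Before each block, run steps 1 and 2 of MB-MKL on the stored prefixes of a fresh group of clients, and let the clients never queried apply step 3. The block regrets sum to $O_r(\sqrt TN^{1/(2r)})$. Theorem 1 already covers this case.

**Comparison with personalized and multitask learning.** Herbster, Pasteris and Tse [5] study the closest benchmark, with pooled data, binary-valued models and one model per task. In our notation, their regret per task is $O(\sqrt{T(\ln N+NB^2/K)})$ in exponential time, and their efficient algorithm has a term of order $\sqrt{NT}$. Guarantees for clustered and mixture models [6–8] concern specified statistical models, good initializations or stationary points. Higher moments were used in [9] to reduce the batch size in list-decodable regression to a small power of the inverse inlier fraction, assuming isotropic covariates with certifiably bounded moments. None of these works determines the effect of a bit budget.

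**Comparison with earlier techniques.** Communication lower bounds for learning from many candidates appear in [10]. The closest to ours are those of Dudeja and Hsu [11] for tensor PCA and related estimation problems. Our hard population combines moment matching along a hidden direction [12] with limited independence, as in planted constraint satisfaction [13]. Bounding the value of short messages by hypercontractivity goes back at least to [14].

On the algorithmic side, the balancing rule is a form of defensive forecasting [15], and polynomial potentials are classical [16]. Gaussian sketches of matrix multiplicative weights appear in [17, 18], and Solve is a stochastic gradient Langevin iteration [19]. The step that gives the exact thresholds is Lemma 9, which samples from the whitened weight matrix with about $D^2$ one-bit clients and no assumption on conditioning.

## 4 Conclusions

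When shared kernel models are learned through a narrow uplink, personalization has a price polynomial in their number. We determined this price up to constants for subpolynomial bit budgets, away from the boundaries between steps. For polynomial budgets or adversarial streams, a factor of about $B^2$ remains in the location of each step. The results are theoretical, and the populations required beyond the first steps are very large. Limited downlinks and faster rates for strongly convex losses are not addressed.

## A Proof of Theorem 1

Put $q=2r+2$ and $L=\beta+1+q$. Let $m=T$ if $r=0$, and otherwise let

$$m=\min\big\{T,\max\{1,\lfloor(N/2)^{1/r}/2\rfloor\}\big\}.$$

Then $m\ge\frac18\min\{T,N^{1/r}\}$. Let $n=\lfloor B^2/m\rfloor$. By taking $c_r$ small in (8), we may assume that $n\ge B^2/(2T)$, that $n/L$ exceeds any constant depending on $r$, and that

$$K(24L/n)^q\le c_r'/T\tag{9}$$

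with $c'_r$ as small as we wish.

We use three known facts.

**(F1)** [23] There is a multiset $\mathcal C\subseteq\{\pm1\}^m$ of size at most $2(2m)^r$ such that a uniform $c\in\mathcal C$ satisfies $\mathbb E\prod_{s\in I}c_s=0$ whenever $1\le|I|\le2r+1$. For $m=1$, size $2$ suffices. With our choice of $m$, therefore, $|\mathcal C|\le N$.

**(F2)** [24] Let $\xi$ be uniform on $\mathbb S^{n-1}$. The spherical harmonics of degree $j\ge1$ form a space of dimension $d_j\ge\binom{n+j-2}{j}\ge(n/(2j))^j$, which is nondecreasing in $j$. Let $P_j$ be the Gegenbauer polynomial with $P_j(1)=1$. It has degree and parity $j$, and $|P_j|\le1$ on $[-1,1]$. For a unit vector $v$, the variable $P_j(v^\top\xi)$ has mean $0$ and second moment $1/d_j$. For a harmonic $\psi$ of degree $j$ and bounded $F$, the Funk–Hecke formula gives

$$\mathbb E[F(v^\top\xi)\psi(\xi)]=\mathbb E[F(v^\top\xi)P_j(v^\top\xi)]\,\psi(v).$$

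**(F3)** [25] Decompose a function on $(\mathbb S^{n-1})^m$ as $\psi=\sum_{\mathbf j}\psi_{\mathbf j}$, where $\psi_{\mathbf j}$ is harmonic of degree $j_s$ in its $s$-th argument. Put $|\mathbf j|=\sum_sj_s$. For $0\le\rho\le1$,

$$\sum_{\mathbf j}\rho^{|\mathbf j|}\|\psi_{\mathbf j}\|_2^2\le\|\psi\|_{1+\rho}^2.$$

This is hypercontractivity of the Poisson semigroup on the sphere, tensorized over the $m$ factors.

Let $Z=\sqrt n\,v^\top\xi$. The first lemma allows us to keep the comparators bounded without changing low moments.

**Lemma 5.** *There is $A\ge4$, depending only on $r$, with the following property. For all large $n$, some even function $h$ vanishes outside $[-A,A]$, takes values in $[1/2,3/2]$ on $[-A,A]$, and satisfies $\mathbb E[h(Z)Z^j]=\mathbb EZ^j$ for $0\le j<q$.*

*Proof.* Let $H=(\mathbb EZ^{i+j})_{0\le i,j<q}$, and let $H'$ be the same matrix with the factor $\mathbf 1\{|Z|\le A\}$ inserted. The moments of $Z$ converge to the Gaussian moments, so $\|H^{-1}\|\le C_r$ for large $n$. Since $\mathbb P(|Z|>A)\le2e^{-A^2/2}$, Cauchy–Schwarz gives $\|H-H'\|\le C_re^{-A^2/4}$.

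For large $A$, the solution of $H'p=He_0$ therefore satisfies $\|p-e_0\|\le C_re^{-A^2/4}$. Its odd coordinates vanish by symmetry. Take $h(t)=\mathbf 1\{|t|\le A\}\sum_jp_jt^j$. The moments match, and on $[-A,A]$ we have $|h-1|\le C_rA^qe^{-A^2/4}\le1/2$. ∎

Put $\nu(t)=2h(t)\mathbf 1\{t>0\}$. Then $\mathbb E\nu(Z)=1$ and $\nu\le3$. Since $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$, the Paley–Zygmund and Chebyshev inequalities give $\mathbb P(1/2\le|Z|\le A)\ge1/8$. Hence

$$a:=\mathbb E[\nu(Z)Z]/A\in[1/(32A),1].$$

Let $Q$ be the uniform law on $(\mathbb S^{n-1})^m$. For $v=(v_1,\dots,v_m)$ in this space, define a law $\mathbb P_v$ as follows. Draw $c$ uniformly from $\mathcal C$. Independently draw each $\zeta_s$ with density $\nu(\sqrt n\,v_s^\top\zeta_s)$ relative to the uniform law. Output $\xi=(c_1\zeta_1,\dots,c_m\zeta_m)$.

**Lemma 6.** *Suppose that $K$ clients hold independent copies of $\xi$ and run a deterministic interactive protocol in which each sends at most $\beta+1$ bits. Let $\mathrm{TV}(v)$ be the total variation distance between its transcripts under $\mathbb P_v$ and under $Q$. Then*

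$$\mathbb E_{v\sim Q}\mathrm{TV}(v)\le\sqrt{e_*}+4e_*,\qquad e_*=3K(24L/n)^q.$$

*Proof.* **Harmonic coefficients.** Put $\lambda_j=\mathbb E[\nu(Z)P_j(Z/\sqrt n)]$. We have $\lambda_0=1$ and, by (F2), $\lambda_j^2\le\min\{1,3/d_j\}$. The even part of $\nu$ is $h$, so Lemma 5 gives $\lambda_j=0$ for even $j$ with $0<j<q$. By Funk–Hecke, as functions of $v$ in $L^2(Q)$,

$$\mathbb E_{\mathbb P_v}\psi=\sum_{\mathbf j}\Lambda_{\mathbf j}\psi_{\mathbf j}(v),\qquad\Lambda_{\mathbf j}=\mathbb E\Big[\prod_sc_s^{j_s}\Big]\prod_s\lambda_{j_s}.\tag{10}$$

If $0<|\mathbf j|<q$, then $\Lambda_{\mathbf j}=0$. Indeed, if some $j_s$ is odd, the first factor vanishes by (F1), and otherwise the second factor vanishes. Also,

$$\Lambda_{\mathbf j}^2\le(6l/n)^l\qquad\text{whenever }1\le l\le|\mathbf j|.\tag{11}$$

To see this, choose $\mathbf j'\le\mathbf j$ coordinatewise with $|\mathbf j'|=l$. When $j'_s\ge1$, we have $\lambda_{j_s}^2\le3/d_{j'_s}\le(6l/n)^{j'_s}$. All other factors are at most $1$.

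**One client.** The inputs producing a given transcript form a product set $E_1\times\dots\times E_K$. Define

$$\psi_k=\mathbf 1_{E_k}/Q(E_k),\qquad\delta_k=\mathbb E_{\mathbb P_v}\psi_k-1.$$

From now on the transcript is drawn under $Q$, independently of $v\sim Q$. Once the other clients' inputs are fixed, at most $2^{\beta+1}$ transcripts remain possible. Therefore

$$\mathbb E\|\psi_k\|_\infty\le\sum_{\text{transcripts}}\ \prod_{k'\ne k}Q(E_{k'})\le2^{\beta+1}\le2^L.\tag{12}$$

For $q\le l\le L$, apply (F3) with $\rho=l/(2L)$. Since $\psi_k$ is a density, $\|\psi_k\|_{1+\rho}^2\le\|\psi_k\|_\infty^{2\rho}$. Jensen's inequality and (12) give

$$\mathbb E\sum_{|\mathbf j|=l}\|(\psi_k)_{\mathbf j}\|_2^2\le(2L/l)^l\,\mathbb E\|\psi_k\|_\infty^{l/L}\le(4L/l)^l.$$

For degrees above $L$, use (11) with $l=L$ and $\|\psi_k\|_2^2\le\|\psi_k\|_\infty$. Parseval's identity in (10), with $n\ge48L$, now yields

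$$\mathbb E\delta_k^2\le\sum_{l=q}^L(24L/n)^l+(12L/n)^L\le3(24L/n)^q.\tag{13}$$

**All clients.** The likelihood ratio of the transcript is $\prod_k(1+\delta_k)$. For fixed $v$, $\delta_k$ is the conditional expectation of $d\mathbb P_v/dQ-1$, evaluated at client $k$'s input, given the transcript. The inputs are independent both unconditionally and given the transcript. Hence $\mathbb E\delta_k\delta_{k'}=0$ for $k\ne k'$.

If $\sum_k\delta_k^2\le1/4$, then $\ln(1+\delta_k)\ge\delta_k-\delta_k^2$ for each $k$. Thus, whether or not this condition holds,

$$\Big(1-\prod_k(1+\delta_k)\Big)_+\le\Big|\sum_k\delta_k\Big|+4\sum_k\delta_k^2.$$

The left side has expectation $\mathbb E\,\mathrm{TV}(v)$, and (13) completes the proof. ∎

**The population.** Let $\varepsilon_0=\frac a2\sqrt{m/T}$. A client draws $\xi\sim\mathbb P_v$ and an independent uniform $\sigma\in\{\pm1\}^m$. In each round it draws $s$ uniformly from $[m]$ and receives

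$$x=e_s\otimes\sigma_s\xi_s\in\mathbb R^{mn},\qquad y\in\{\pm1\}\text{ with mean }\varepsilon_0\sigma_s.$$

Here $\|x\|=1$ and $mn\le B^2$. Given $(\xi,\sigma)$, the samples are i.i.d.

**The comparator.** Assign each $c\in\mathcal C$ its own kernel, say of bandwidth $\varsigma$, and define

$$f_c(x)=\frac{\sqrt n}{A}\,e^{(1-\|x\|^2)/(2\varsigma^2)}\sum_sc_s(e_s\otimes v_s)^\top x.$$

Unused kernels receive the zero function. Expanding the kernel $e^{-\|x-x'\|^2/(2\varsigma^2)}$ in powers of $x^\top x'$ shows that $(w^\top x)e^{-\|x\|^2/(2\varsigma^2)}$ has RKHS norm $\varsigma\|w\|$. Therefore

$$\|f_c\|=\varsigma e^{1/(2\varsigma^2)}\sqrt{mn}/A\le B.$$

Since $\nu$ is supported on $[0,A]$, every $f_c$ is bounded by $1$ on all clients' data. A client generated with the word $c$ has $\mathbb E[yf_c(x)]=\varepsilon_0a$. For $y=\pm1$ and $|\hat y|\le1$, the absolute loss is $1-\hat yy$. Hence

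$$\mathcal R\ge T\Big(\varepsilon_0a-\frac1{KT}\sum_{k,t}\mathbb E[\hat y_{k,t}y_{k,t}]\Big).\tag{14}$$

**The learner.** First replace $\mathbb P_v$ by $Q$. The inputs are then independent of $\sigma$. The only information anywhere in the system about a client's $\sigma_s$ comes from its earlier labels at index $s$. After $l$ such labels, the expected absolute posterior mean of $\sigma_s$ equals the total variation distance between the two label laws. By the Hellinger bound, this is at most

$$\sqrt{1-(1-\varepsilon_0^2)^l}\le\varepsilon_0\sqrt l.$$

Since $\mathbb El\le T/m$, under $Q$ we have $\mathbb E[\hat y_{k,t}y_{k,t}]\le\varepsilon_0^2\sqrt{T/m}=\varepsilon_0a/2$.

Now let each client send one extra random sign with conditional mean $\frac1T\sum_t\hat y_{k,t}y_{k,t}$. Condition on all coins, signs $\sigma$, sampled indices and labels. These are independent of $v$ and of the vectors $\xi$, and the remaining protocol is covered by Lemma 6. By (9), we can ensure $\mathbb E\,\mathrm{TV}(v)\le a^2/(16\sqrt T)\le\varepsilon_0a/8$.

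On average over $v$, passing from $Q$ to $\mathbb P_v$ thus changes the mean of each extra sign by at most $\varepsilon_0a/4$. By (14), some $v$ satisfies

$$\mathcal R\ge T\varepsilon_0a/4=\frac{a^2}{8}\sqrt{mT}.$$

This proves Theorem 1. ∎

## B Proof of Theorem 2

Fix a $1/(3\sqrt{dT})$-net $\Theta$ of the unit ball of $\mathbb R^d$, contained in that ball, with $\ln|\Theta|\le Cd\ln d$. We need three lemmas.

**Lemma 7.** *Fix the data and a feasible $(f_1,\dots,f_N)$. With probability at least $1-1/T$ over the feature map, there are $\theta_i\in\Theta$ such that $|\theta_i^\top z(x_{k,t})-f_i(x_{k,t})|\le T^{-1/2}$ for all $i,k,t$.*

*Proof.* By Bochner's theorem, $f_i(x)=\mathbb E_\rho[\alpha_i(\rho)^\top(\sin\rho^\top x,\cos\rho^\top x)]$ for some $\alpha_i$ with $\mathbb E\|\alpha_i\|^2\le B^2$. Let $\vartheta_i$ have entries $\alpha_i(\rho_j)/\sqrt{D_0}$ in the $i$-th block and zeros elsewhere. Then $\mathbb E\|\vartheta_i\|^2\le B^2$, and $\vartheta_i^\top\phi(x)$ has mean $f_i(x)$ and variance at most $B^2/D_0$.

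By Markov's and Chebyshev's inequalities, with probability at least $1-2/(3T)$, all $\|\vartheta_i\|^2\le3NTB^2$ and all $NKT$ errors are at most $1/(3\sqrt T)$.

Apply the Johnson–Lindenstrauss lemma [21] with accuracy $1/(6NTB)$. By (2), except with probability $1/(3T)$, $\Pi$ at most doubles the norms of these vectors and of the $\phi(x_{k,t})$, and changes their inner products by at most $1/(3\sqrt T)$. On this event the projection defining $z$ is inactive on the data, because $48N^2TB^2\le d$. Finally, round $\Pi\vartheta_i/(2B\sqrt{3NT})$ to $\Theta$, which adds an error of at most $1/(3\sqrt T)$. ∎

Call $\theta\in\Theta$ *admissible* if $|\theta^\top z(x_{k,t})|\le2$ for all $k,t$. For a fixed set of clients, let bars denote averages over that set, and put

$$\Gamma=\max\Big\{0,\ \bar V,\ \max_{\theta\text{ admissible}}\bar U(\theta)\Big\}.$$

**Lemma 8.** *If $\mathbb E\Gamma\le C_r\varepsilon$, then the expected average regret of these clients, against any feasible models and mixtures determined by the data, is at most $C_r'\sqrt T\,N^{1/(2r)}$.*

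*Proof.* A client's regret is at most $2T$, so the failure event of Lemma 7 contributes at most $2$. Outside that event the $\theta_i$ are admissible. Write $R_t(\theta)=T\theta^\top G_t$. By convexity, a client's regret against any mixture is at most

$$TV+\sqrt T+\max_i|R_T(\theta_i)|.\tag{15}$$

For real $R$ and $|\Delta|\le2$, Taylor's theorem gives

$$(R+\Delta)^{2r}\le R^{2r}+2rR^{2r-1}\Delta+C_r(R^{2r-2}+1).$$

The last term is at most $R^{2r}/T+C'_rT^{r-1}$, as one sees by treating $R^2\ge C_rT$ and $R^2<C_rT$ separately. Apply this with $R=R_{t-1}(\theta_i)$ and $\Delta=g_t\theta_i^\top z_t$, multiply by $\omega_t$, and sum over $t$. Since $(1+1/T)\omega_t=\omega_{t-1}$, we obtain

$$\omega_TR_T(\theta_i)^{2r}\le C_rT^r+2rT^{2r}U(\theta_i).$$

Bound the maximum in (15) by the $\ell_{2r}$ norm and average over clients. By concavity, the average regret is at most

$$T\Gamma+\sqrt T+\big[C_rN(T^r+T^{2r}\Gamma)\big]^{1/(2r)}.$$

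Jensen's inequality and $\varepsilon=T^{-r}$ finish the proof. ∎

For $\mathbf t\in[T]^r$, write $z_{\mathbf t}=z_{t_1}\otimes\dots\otimes z_{t_r}$. The lower block of $S$ is $T^{-r}\sum_{\mathbf t}z_{\mathbf t}z_{\mathbf t}^\top$. Expanding (5), the lower block of $Y$ is the symmetric part of

$$T^{-2r}\sum_{\mathbf t,\mathbf t'}c_{\mathbf t,\mathbf t'}\,z_{\mathbf t}z_{\mathbf t'}^\top,\qquad|c_{\mathbf t,\mathbf t'}|\le1,\tag{16}$$

where only the coefficients depend on the policy. Also $|V|\le1$. By Cauchy–Schwarz, every policy satisfies

$$-S\preceq Y\preceq S,\qquad\operatorname{tr}S\le D.\tag{17}$$

Put $A=I+\mathbb ES$ and $\|u\|_A^2=u^\top Au$. The matrix $A$ does not depend on the policy, and $I\preceq A\preceq(D+1)I$.

**Lemma 9.** *Suppose that fresh clients hold i.i.d. pairs $(S,Y)$ satisfying (17). Let $M=\mathbb EY$ and $H=A^{-1/2}MA^{-1/2}$. The output $\tilde u$ of Algorithm 1 can be coupled with $u\sim\mathcal N(0,A^{-1/2}e^{\tau H}A^{-1/2})$ so that*

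$$\mathbb E\|\tilde u-u\|_A^2\le\varepsilon^2\operatorname{tr}e^{\tau H}.$$

*Proof.* **Query.** By (17), $\|H\|\le1$ and $Y=S^{1/2}Y'S^{1/2}$ for some $\|Y'\|\le1$. Hence $\|Sw\|^2\le Dw^\top Sw$ and $\|Yv\|^2\le Dv^\top Sv$.

The number $x=\xi^\top(Sw-Yv)$ has magnitude at most $D^{3/2}\varrho$, so it lies within the grid. Its rounding satisfies $\hat x^2\le4x^2+\varrho^2$. The returned vector $\zeta$ has mean $\mathbb E[S]w-Mv$ and second moment $|\mathcal G|\,\mathbb E[\hat x^2\xi\xi^\top]$. Since $\mathbb E[(\xi^\top b)^2\xi\xi^\top]\preceq3\|b\|^2I$ for fixed $b$,

$$\mathbb E\zeta\zeta^\top\preceq CD\ln D\,\big(\|w\|_A^2+\|v\|_A^2\big)I.\tag{18}$$

**Solve.** Using the same Gaussian vectors, define $w^\circ_0=0$ and

$$w^\circ_{n+1}=(I-\alpha A)w_n^\circ+\alpha Mv+\chi\sqrt{2\alpha}\,\eta_n.$$

Let $\Delta_n=A^{1/2}(w_n-w_n^\circ)$. The query errors are martingale differences, and $\sum_{j\ge0}(I-\alpha A)^{2j}\preceq(\alpha A)^{-1}$. For a small enough constant in $\alpha$, (18) therefore gives

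$$\mathbb E\Delta_n\Delta_n^\top\preceq\frac{\delta^2}{32D}\Big(\max_{j<n}\mathbb E\|w_j\|_A^2+\|v\|_A^2\Big)I.\tag{19}$$

Suppose first that $\chi=0$. Then $w^\circ_n=(I-(I-\alpha A)^n)A^{-1}Mv$, so $\|w_n^\circ\|_A\le\|v\|_A$. Induction in (19) gives $\mathbb E\|w_n\|_A^2\le4\|v\|_A^2$. Since $\|(I-\alpha A)^{n_0}\|\le\delta/(4D)$,

$$A^{1/2}\mathrm{Solve}(v,0)=HA^{1/2}v+e,\qquad\mathbb E[ee^\top\mid v]\preceq\frac{\delta^2}{D}\|v\|_A^2I.\tag{20}$$

Suppose next that $\chi=1$ and $v=0$. Then $A^{1/2}w_n^\circ$ is a centered Gaussian vector with covariance

$$(I-\alpha A/2)^{-1}\big(I-(I-\alpha A)^{2n}\big)\preceq2I.$$

Induction in (19) gives $\mathbb E\|w_n\|_A^2\le8D$. At $n=n_0$, the square root of this covariance is within $\delta/4$ of $I$ in operator norm. Thus, for a standard Gaussian vector $g$,

$$A^{1/2}v_0=g+e_0,\qquad\mathbb Ee_0e_0^\top\preceq\delta^2I.\tag{21}$$

**Output.** Let $Q=I+\tau H/(2P)\succeq I/2$ and $s_l=\operatorname{tr}Q^{2l}$. By (20) and (21),

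$$A^{1/2}v_l=Q^lg+\sum_{j=0}^lQ^{l-j}e_j,\qquad\mathbb Ee_je_j^\top\preceq\frac{\delta^2}{D}\,\mathbb E\|v_{j-1}\|_A^2\,I\quad(j\ge1).$$

Chebyshev's sum inequality, applied to the eigenvalues of $Q$, gives $s_is_j\le Ds_{i+j}$. Also $s_{l-1}\le4s_l$.

Assume inductively that $\mathbb E\|v_j\|_A^2\le4s_j$ for $j<l$. The triangle inequality in $L^2$ yields

$$\big(\mathbb E\|A^{1/2}v_l-Q^lg\|^2\big)^{1/2}\le\delta\sqrt{s_l}+2\delta\sum_{j=1}^l\sqrt{s_{l-j}s_{j-1}/D}\le(4l+1)\delta\sqrt{s_l}\le\frac\varepsilon4\sqrt{s_l}.$$

Since $\mathbb E\|Q^lg\|^2=s_l$, this closes the induction.

Finally, $e^{x-x^2}\le1+x\le e^x$ for $|x|\le1/2$ gives

$$(1-\varepsilon/4)e^{\tau H/2}\preceq Q^P\preceq e^{\tau H/2}.$$

These matrices commute, so $u=A^{-1/2}e^{\tau H/2}g$ has the required property. ∎

**The learned policies.** Condition on the feature map. Let $M_j$ be the population mean of $Y$ under $\pi_j$, and define

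$$H_j=A^{-1/2}M_jA^{-1/2},\quad X_j=\varepsilon\sum_{i<j}H_i,\quad Z_j=\operatorname{tr}e^{X_j},\quad W_j=A^{-1/2}e^{X_j}A^{-1/2}.$$

The policy $\pi_j$ depends on the sampled matrix $\widehat W_j$, so we need an error bound that is uniform over policies. Define the seminorm

$$[\Delta]=|\Delta_{00}|+\mathbb E_{\text{client}}\,T^{-2r}\sum_{\mathbf t,\mathbf t'}|z_{\mathbf t}^\top\Delta z_{\mathbf t'}|.$$

By (16), $|\operatorname{tr}(\Delta M)|\le[\Delta]$ for symmetric $\Delta$ and the mean matrix $M$ of any policy. Cauchy–Schwarz gives $[uv^\top]\le\|u\|_A\|v\|_A$.

Condition also on the phases before $j$. Lemma 9 couples the $\varepsilon^{-2}$ outputs of phase $j$ with independent $\mathcal N(0,W_j)$ vectors. Let $W^\circ$ be the average of the outer products of these Gaussian vectors. Each has expected squared $A$-norm $Z_j$, so

$$\mathbb E[\widehat W_j-W^\circ]\le(2\varepsilon+\varepsilon^2)Z_j.$$

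For fixed $b,b'$, the variance formula for a product of Gaussians gives

$$\mathbb E|b^\top(W^\circ-W_j)b'|\le\frac{\varepsilon}{\sqrt2}\big(b^\top W_jb+b'^\top W_jb'\big).$$

Hence $\mathbb E[W^\circ-W_j]\le\sqrt2\,\varepsilon\operatorname{tr}(W_j\mathbb ES)\le\sqrt2\,\varepsilon Z_j$. Put $\mu_j=[\widehat W_j-W_j]/Z_j$. These two bounds and (6) show that

$$\operatorname{tr}(e^{X_j}H_j)=\operatorname{tr}(W_jM_j)\le\mu_jZ_j,\qquad\mathbb E\mu_j\le5\varepsilon.$$

The Golden–Thompson inequality and $\|H_j\|\le1$ imply $Z_{j+1}\le Z_j(1+\varepsilon\mu_j+\varepsilon^2)$. Since $Z_1=D$ and $\lambda_{\max}(X_{J+1})\le\ln Z_{J+1}$, the matrix $M_*=J^{-1}\sum_jM_j$ satisfies

$$M_*\preceq\mu A,\qquad\mu=\min\Big\{1,\ 2\varepsilon+\frac1J\sum_j\mu_j\Big\},\qquad\mathbb E\mu\le7\varepsilon.\tag{22}$$

**The regret.** By (2), (7) and the hypothesis on $K$, we have $K_0\le K/(2T)$ and $K-K_0\ge D^2/\varepsilon^2$. The queried clients therefore contribute at most $1$ to $\mathcal R$.

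Given the policies, the remaining clients have i.i.d. pairs $(S,Y)$ with means $(A-I,M_*)$. By (17), both matrices have Frobenius norm at most $D$. Their averages thus satisfy

$$\mathbb E\,\mathcal E\le2\varepsilon,\qquad\mathcal E:=\|\bar S-(A-I)\|_F+\|\bar Y-M_*\|_F.$$

By (22), simultaneously for all $\|F\|\le1$,

$$F^\top\bar YF\le\mu(1+F^\top\bar SF)+\mathcal E.$$

Taking $F$ to be the coordinate vector of index $0$ bounds $\bar V$ by $2\mu+\mathcal E$. Taking $F=\theta^{\otimes r}$ for admissible $\theta$ bounds $\bar U(\theta)$ by $(1+4^r)\mu+\mathcal E$. Hence $\mathbb E\Gamma\le C_r\varepsilon$, and Lemma 8 proves Theorem 2. ∎

## C Proof of Theorem 3

Condition on the feature map. Put $n=KT$ and $b=\lfloor(\beta/T-2)/(2r)\rfloor$, so that $b\ge1$ and $b\ge c_r\beta/T$.

**Sketches.** To sketch a vector $v$ with $\|v\|\le\sqrt d$, use fresh shared vectors $\xi_1,\dots,\xi_b\sim\mathcal N(0,I_d)$. The client sends independent signs $s_j$ with conditional means $(\|v\|/\sqrt d)\operatorname{sign}(\xi_j^\top v)$. The server forms

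$$\hat v=\frac{\sqrt{\pi d/2}}{b}\sum_js_j\xi_j.$$

This estimate is unbiased. For $\|\theta\|\le1$, the error $\theta^\top(\hat v-v)$ is an average of $b$ independent centered sub-Gaussian variables of scale $O(\sqrt d)$. Its $L^p$ norm is therefore at most $C\sqrt{pd/b}$ for $p\ge2$.

At each step, take $2r-1$ independent sketches of the active client's $G_{t-1}$ and one of $z_t$. Call them $\hat v_1,\dots,\hat v_{2r}$. Let $p=2+\ln n$ and $\Lambda=e\,(Cp(1+d/b))^r$, and define

$$X(\theta)=\frac{\omega_t}{\Lambda}\prod_{j=1}^{2r}\theta^\top\hat v_j.$$

Let $\hat h(\theta)$ be $X(\theta)$ clipped to $[-1,1]$, and let $h(\theta)$ be the expectation of $\hat h(\theta)$ over the sketches. The client can compute $h(\theta)$ before seeing the label.

For admissible $\theta$, independence gives $\|X(\theta)\|_p\le1/e$. Clipping then changes the mean by at most $\mathbb E|X(\theta)|^p\le1/n$. Thus

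$$\big|\Lambda h(\theta)-\omega_t(\theta^\top G_{t-1})^{2r-1}\theta^\top z_t\big|\le\Lambda/n.\tag{23}$$

**Protocol.** The server runs exponential weights on the experts $\Theta\cup\{*\}$ and broadcasts its current distribution $q$. The active client predicts by the balancing rule with

$$\lambda=q(*),\qquad h_t=\sum_{\theta\in\Theta}q(\theta)h(\theta).$$

Only after the prediction are the sketches drawn. The client sends them together with two independent signs $\hat g$ and $\hat g_*$, whose means are $g_t$ and $g_t\hat y_t$. This takes $2rb+2\le\beta/T$ bits per sample. Expert $\theta$ receives the gain $\hat g\hat h(\theta)$, and expert $*$ receives $\hat g_*$.

**Analysis.** All gains lie in $[-1,1]$. Their conditional means are $g_th(\theta)$ and $g_t\hat y_t$, and by (4) the $q$-weighted conditional mean is nonpositive.

Let $\ell=\ln(|\Theta|+1)$. Exponential weights has regret at most $\sqrt{2n\ell}$ [16]. By Azuma's inequality, the largest deviation of any expert's total gain, or of the weighted total gain, from its sum of conditional means has expectation $O(\sqrt{n\ell})$. Consequently

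$$\mathbb E\max\Big\{0,\ \sum g_t\hat y_t,\ \max_{\theta\in\Theta}\sum g_th(\theta)\Big\}\le C\sqrt{n\ell},$$

where the sums run over all $n$ steps. Together with (23), this gives, for the set of all clients,

$$\mathbb E\Gamma\le C\Lambda\sqrt{\frac{d\ln d}{KT}}.$$

By (2), the choice of $b$ and the hypothesis on $K$, the right side is at most $\varepsilon$. Lemma 8 proves Theorem 3. ∎
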